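# Differentially Private Distributed Constrained Optimization under Hausdorff Adjacency

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the framework of Han, Topcu and Pappas, $n$ users with private convex constraint sets minimize a smooth convex function of their aggregate allocation. Noise is calibrated to the sensitivity $\Delta$ of the projection onto a user's set, which can remain large however little the set changes. We determine the cost of hiding a change of Hausdorff distance $h$. For sets in the unit ball of $\mathbb R^T$ with $T\ge2$, normalized smooth objectives, $\epsilon\le1$, and $n$ above an absolute constant, the optimal worst-case expected suboptimality under pure $\epsilon$-privacy is

$$\min\Big\{1,\ \Big(\frac{T}{n\epsilon}\Big)^2,\ \frac{T\sqrt h}{n\epsilon},\ T\Big(\frac{h}{n\epsilon}\Big)^{2/3},\ \Big(\frac{Th}{n\epsilon}\Big)^{1/2},\ \frac{Th}{\epsilon}\Big\}.$$

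This holds up to absolute constants when $h\le(T/n\epsilon)^2$, and up to a squared logarithm otherwise. The lower bound covers all jointly differentially private mechanisms. The upper bound uses one broadcast from a trusted server, and we do not claim that it is computationally efficient. In particular, the earlier bound $O((T\Delta/n\epsilon)^{1/4})$ can be improved to $O((Th/n\epsilon)^{1/2})$, and with an absolute constant the exponent $1/2$ is best possible. For fixed $T$ the best exponent is $2/3$, already for electric vehicles with two time slots and private charging efficiencies.

## I. Introduction

A server can coordinate the charging of electric vehicles (EVs) by broadcasting prices, to which each vehicle responds within its own constraints. The prices carry information about those constraints. Han, Topcu and Pappas [1] protect this information with differential privacy [2] by perturbing the broadcasts of projected gradient descent. For $n$ vehicles and $T$ time slots they prove a suboptimality bound of order $(T\Delta/n\epsilon)^{1/4}$ [1, Corollary 9], and they ask for a tighter one.

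Their privacy requirement is that a *small* change in one user's set should go unnoticed. Their guarantee, however, is expressed through $\Delta$, the largest resulting change in a projection onto that set. When only rate limits and energy demands change, [1] shows that $\Delta$ is small too. In general it is not. An arbitrarily small change in charging efficiency tilts the constraint set, and can move a projection from one end of the set to the other.

The geometric size of a change is its Hausdorff distance $h$, which never exceeds $\Delta$. If noise could simply be calibrated to $h$, one would expect a smooth objective to suffer by about $(Th/n\epsilon)^2$. We show that the true cost is much larger, and we determine it.

*Contributions.* We prove a lower bound for all jointly private mechanisms and match it in $n$, $T$, $\epsilon$ and $h$ simultaneously. The match is up to absolute constants for $h\le(T/n\epsilon)^2$ and up to a squared logarithm beyond, under the assumptions in the abstract. When $n\epsilon\ge T$ there are four regimes, in which the cost grows as $h$, $h^{2/3}$, $h^{1/2}$ and $h^0$. The last begins already at $h=(T/n\epsilon)^2$. From there on, hiding a small change is essentially as expensive as hiding the user's entire set.

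The lower bound plants random vectors in the constraint sets. Each vector has little effect on the sets and a large effect on every nearly optimal response. The upper bound uses a rule for sampling prices that loses no logarithmic factor in the two intermediate regimes.

*Related work.* Joint differential privacy is due to Kearns et al. [3], and its implementation by a public signal to Hsu et al. [4]. Hsu et al. [5] solve separable convex programs in this model, and Huang and Zhu [6], [7] give nearly tight bounds for packing. These works let a user's data change arbitrarily, so they have no parameter corresponding to $h$.

Small changes are the subject of low-sensitivity linear programming [8], functional perturbation [9] and metric privacy [10], where the whole solution is typically released. The closest tight result we know is that of Hu, Nguyen and Rahimian [11]. They show that publishing a matching of $n$ points in $\mathbb R^d$ under metric privacy costs $\Theta(\min\{d,\log n\}/\epsilon)$ per point. Our term $Th/\epsilon$ is of this kind. We know of no earlier bounds corresponding to the three other terms that involve $h$.

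Several ingredients are borrowed. Our sampling rule combines the exponential mechanism [12], the gradient-norm score of Reimherr and Awan [13], and the Jacobian factor from objective perturbation [14]. We use the square-root stability of strongly convex minimization [15] and Gaussian smoothing [16]. The latter produces a relative of the Steiner point, whose Lipschitz constant of order $\sqrt T$ is classical [17]. The lower bound uses reconstruction from other users' allocations as in [4], Hadamard decoding as in [18], and a volume argument as in [19].

*Paper organization.* Sections II and III set up the problem, and Section IV states the results. Section V constructs the mechanisms, Section VI proves the lower bound, and Section VII treats EV charging. Three technical proofs are in the appendices.

## II. Background: Distributed constrained optimization

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\mathbb B$ for the closed unit ball of $\mathbb R^T$, $\Pi_{\mathcal C}$ for the projection onto $\mathcal C$, and $d_H$ for the Hausdorff distance. A bar denotes an average over users, as in $\bar r=\frac1n\sum_i r_i$. The letters $c$ and $C$ without subscripts denote positive absolute constants that may change from line to line.

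### B. Distributed constrained optimization

A *database* $D=(\mathcal C_1,\dots,\mathcal C_n)$ consists of nonempty compact convex subsets of $\mathbb B$. The optimization problem is

$$\text{minimize } U(\bar r)\quad\text{subject to } r_i\in\mathcal C_i,\ i\in[n],\tag{1}$$

and its value is $U^*(D)$. We call the public objective $U:\mathbb R^T\to\mathbb R$ *admissible* if it is convex, $\nabla U$ is 1-Lipschitz, and $\|\nabla U(0)\|\le1$. Such a function is 2-Lipschitz on $\mathbb B$. The load-variance objective of [1] is admissible after rescaling by quantities that [1, Corollary 9] treats as constants.

## III. Problem formulation

### A. Differential privacy under Hausdorff adjacency

**Definition 1 (Adjacency).** Databases $D,D'$ are *$i$-adjacent* if $d_H(\mathcal C_i,\mathcal C_i')\le h$ and $\mathcal C_j=\mathcal C_j'$ for all $j\ne i$. They are *adjacent* if this holds for some $i$.

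This is [1, Definition 3] with the Hausdorff metric. Taking $r\in\mathcal C\cup\mathcal C'$ shows that

$$d_H(\mathcal C,\mathcal C')\le\sup_r\|\Pi_{\mathcal C}(r)-\Pi_{\mathcal C'}(r)\|.$$

Hence privacy with $h=\Delta$ implies privacy for any adjacency relation of projection sensitivity $\Delta$.

A random signal $Y(D)$ is *$\epsilon$-differentially private* if $\mathbb P(Y(D)\in\mathcal R)\le e^\epsilon\,\mathbb P(Y(D')\in\mathcal R)$ for all adjacent $D,D'$ and all events $\mathcal R$.

**Definition 2 (Mechanisms).** A *mechanism* maps $D$ to a random allocation with $r_i\in\mathcal C_i$ for all $i$. It is *$\epsilon$-jointly private* if, for every $i$, the signal $(r_j)_{j\ne i}$ satisfies the above inequality for all $i$-adjacent databases. It is an *$\epsilon$-private broadcast mechanism* if a server publishes an $\epsilon$-differentially private signal, and user $i$ computes $r_i$ from the signal and $\mathcal C_i$.

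Every private broadcast mechanism is jointly private [4]. The algorithm of [1] is a broadcast mechanism.

**Problem 3.** Determine the smallest possible *error* $\sup_D\mathbb E[U(\bar r)-U^*(D)]$ of a private mechanism.

### B. Example application: EV charging

Consider two time slots and vehicles that each need energy $1/2$. The efficiency of charging in the second slot, relative to the first, is a private number $1/(1+\alpha_i)$ with $|\alpha_i|\le1/4$. We minimize the load variance with no base load:

$$\mathcal C(\alpha)=\Big\{r\succeq0:\ r(1)+\frac{r(2)}{1+\alpha}=\frac12\Big\},\qquad U(r)=\tfrac12\|r\|^2.\tag{2}$$

In this example, adjacency means that one $\alpha_i$ changes by at most $h$. The corresponding set then moves by at most $h/2$.

Nevertheless, $\Delta\ge1/2$ for every $h>0$. To see this, take $\alpha<\alpha''<\alpha'$ and $u=(1,1/(1+\alpha''))$. As $t\to\infty$, the projection of $tu$ onto $\mathcal C(\alpha)$ tends to $(1/2,0)$, while its projection onto $\mathcal C(\alpha')$ tends to $(0,(1+\alpha')/2)$.

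## IV. Overview of main results

### A. Results for general constrained optimization problems

Define

$$\Psi=\min\Big\{1,\ \Big(\frac{T}{n\epsilon}\Big)^2,\ \frac{T\sqrt h}{n\epsilon},\ T\Big(\frac{h}{n\epsilon}\Big)^{2/3},\ \Big(\frac{Th}{n\epsilon}\Big)^{1/2},\ \frac{Th}{\epsilon}\Big\},\tag{3}$$

and let $\Lambda=1+\ln\max\{1,h(n\epsilon/T)^2\}$. Thus $\Lambda=1$ whenever $h\le(T/n\epsilon)^2$.

**Theorem 4 (Lower bound).** There is an absolute constant $n_0$ with the following property. Let $T\ge2$, $n\ge n_0$, $0<\epsilon\le1$ and $h>0$. For the objective $U_0(r)=\frac12\|r+e_T\|^2$, where $e_T$ is the last coordinate vector, every $\epsilon$-jointly private mechanism has error at least $c\Psi$.

**Theorem 5 (Upper bound).** For all $n,T\ge1$, all $\epsilon,h>0$ and every admissible $U$, there is an $\epsilon$-private broadcast mechanism with error at most $C\Lambda^2\Psi$. The factor $\Lambda^2$ is needed only on the term $(T/n\epsilon)^2$ of (3).

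When $n\epsilon\ge T$ and $\epsilon\le1$, the rate is as follows.

| Size of the hidden change | $\Psi$ |
|---|---|
| $h\le\epsilon/n^2$ | $Th/\epsilon$ |
| $\epsilon/n^2\le h\le(n\epsilon)^{-2}$ | $T(h/n\epsilon)^{2/3}$ |
| $(n\epsilon)^{-2}\le h\le(T/n\epsilon)^2$ | $T\sqrt h/(n\epsilon)$ |
| $h\ge(T/n\epsilon)^2$ | $(T/n\epsilon)^2$ |

The bound of [1] is a power of the single quantity $T\Delta/(n\epsilon)$. The next statement shows how far a bound of that form can be strengthened once $\Delta$ is replaced by $h$.

**Corollary 6.** Let $\tau=Th/(n\epsilon)$, and let the parameters range as in Theorem 4.

1. Error $C\tau^{1/2}$ is always achievable. No larger exponent is achievable with an absolute constant.
2. Error $CT^{1/3}\tau^{2/3}$ is always achievable. No larger exponent is achievable for any fixed $T$.
3. If $h\ge(T/n\epsilon)^2$, then $\Psi=\min\{1,(T/n\epsilon)^2\}$. This is also its value at $h=2$, where a set may be replaced arbitrarily.

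*Proof.* The upper bounds are terms of (3). For item 1, take $\epsilon=1$, $n=T\to\infty$ and $h=T^{-2}$, so that $\Psi=1/T=\tau^{1/2}$. For item 2, take $\epsilon=1$, $h=n^{-2}$ and $n\to\infty$, so that $\Psi=T/n^2$ and $\tau=T/n^3$. Item 3 follows by comparing the terms of (3). ∎

### B. Results for the case of EV charging

The sets used for Theorem 4 are curved. The dependence on $n$, $\epsilon$ and $h$ already appears for the line segments (2).

**Theorem 7.** For example (2), let $n$ exceed an absolute constant, and let $0<\epsilon\le1$ and $h>0$. Put

$$\Psi_{\rm EV}=\min\{(n\epsilon)^{-2},\ (h/n\epsilon)^{2/3},\ h/\epsilon,\ 1\}.$$

Every $\epsilon$-jointly private mechanism has error at least $c\Psi_{\rm EV}$. Some $\epsilon$-private broadcast mechanism has error at most $C\Lambda^2\Psi_{\rm EV}$, where $\Lambda$ is evaluated at $T=2$.

## V. Differentially private broadcast mechanisms

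### A. Review: The exponential mechanism

We use the following standard fact; see [12] for privacy and [20] for accuracy.

**Proposition 8.** Let $f_D$ be continuous and convex on a fixed convex body in $\mathbb R^m$, or strongly convex on all of $\mathbb R^m$. Suppose $|f_D-f_{D'}|\le\delta$ for adjacent databases. A sample with density proportional to $e^{-\epsilon f_D/(2\delta)}$ is $\epsilon$-differentially private, and satisfies $\mathbb Ef_D-\min f_D\le2m\delta/\epsilon$.

*Proof.* The unnormalized densities, and hence their integrals, differ by a factor of at most $e^{\epsilon/2}$. For accuracy, translate so that $f_D$ has minimum $0$ at the origin, and set $f_D=+\infty$ outside its domain. By convexity, $t^m\int e^{-tf_D}=\int e^{-tf_D(y/t)}dy$ is nondecreasing in $t$. Take the logarithmic derivative at $t=\epsilon/(2\delta)$. ∎

### B. Stable responses

We first replace the constraints by penalties. For $x\in\mathbb B$ let $c_i(x)=2\operatorname{dist}(x,\mathcal C_i)$, and define on $\mathbb B^n$

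$$F_D(x)=U(\bar x)+\frac1n\sum_i c_i(x_i).$$

Under adjacency, one $c_i$ changes by at most $2h$ at every point. Since $U$ is 2-Lipschitz on $\mathbb B$,

$$U(\bar r)\le F_D(x)\quad\text{for } r_i=\Pi_{\mathcal C_i}(x_i).\tag{4}$$

In particular, $\min F_D=U^*(D)$. In all our mechanisms, user $i$ obtains a point $x_i\in\mathbb B$ and then projects it onto $\mathcal C_i$.

For a negative price vector $q\in\mathbb R^T$, let $c_i^*(q)=\max_{x\in\mathbb B}\{\langle q,x\rangle-c_i(x)\}$. Given $0<\mu\le1$, we smooth this function in one of two ways:

$$\text{(Q)}\qquad \varphi_i(q)=\max_{x\in\mathbb B}\Big\{\langle q,x\rangle-c_i(x)-\frac\mu2\|x\|^2\Big\},$$

$$\text{(G)}\qquad \varphi_i(q)=\mathbb E\,c_i^*(q+\sigma g),\qquad g\sim N(0,I),\quad\sigma=\mu/\sqrt T.$$

The response of user $i$ to $q$ is $x_i(q)=\nabla\varphi_i(q)\in\mathbb B$. Let $U_\mu=U+\frac\mu2\|\cdot\|^2$, and define

$$V(q)=\max_y\{-\langle q,y\rangle-U_\mu(y)\},\qquad\Phi_D(q)=V(q)+\frac1n\sum_i\varphi_i(q).$$

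**Lemma 9.** For both smoothings, $\Phi_D$ is strongly convex with a Lipschitz gradient. For (Q), the Lipschitz constant is at most $2/\mu$. For every $q$,

$$F_D(x(q))-U^*(D)\le2\mu+\|\nabla\Phi_D(q)\|^2.\tag{5}$$

For adjacent databases, the values, gradients and (almost everywhere) Hessians of $\Phi_D$ and $\Phi_{D'}$ differ in norm by at most $\delta_0$, $\delta_1$ and $\delta_2$, respectively. Each of the following rows is a valid choice.

| Row | Smoothing | $n\delta_0$ | $n\delta_1$ | $n\delta_2$ | $\delta_0\delta_2/\delta_1^2$ |
|---|---|---|---|---|---|
| 1 | (G) | $2h$ | $2h/\sigma$ | $4h/\sigma^2$ | $2$ |
| 2 | (Q) | $2h$ | $2\sqrt{h/\mu}$ | $2/\mu$ | $1$ |
| 3 | (Q) | $2h$ | $2$ | $2/\mu$ | $h/\mu$ |

*Proof.* See Appendix A. ∎

### C. Private prices

By (5), it remains to publish a point at which $\nabla\Phi_D$ is small. The next result does this using all three sensitivities.

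**Proposition 10.** Let the functions $\Phi_D:\mathbb R^T\to\mathbb R$ be strongly convex with Lipschitz gradients, and have sensitivities $\delta_0,\delta_1,\delta_2$ in the sense of Lemma 9. Suppose $\kappa=\delta_0\delta_2/\delta_1^2\ge1$. Put $\beta=\epsilon/(6\delta_0)$, $\gamma=\epsilon/(6\delta_1)$ and $\lambda=6T\delta_2/\epsilon$. A sample $q$ with density proportional to

$$\exp\big(-\beta\Phi_D(q)-\gamma\|\nabla\Phi_D(q)\|\big)\,\det\big(I+\nabla^2\Phi_D(q)/\lambda\big)\tag{6}$$

is $\epsilon$-differentially private, and

$$\mathbb E\|\nabla\Phi_D(q)\|^2\le C\,(T\delta_1/\epsilon)^2(1+\ln\kappa)^2.$$

*Proof.* See Appendix B. ∎

The determinant turns Lebesgue measure on prices into Lebesgue measure on the argument of a Moreau envelope. Convexity of that envelope then controls the normalizing constant, with no dependence on the condition number of $\Phi_D$.

### D. Suboptimality analysis

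*Proof of Theorem 5.* We give one mechanism for each term of (3), and use the best of them. Every feasible allocation has suboptimality at most $4$, which gives the term $1$. We may therefore assume that each value of $\mu$ below is at most $1$.

*The term $Th/\epsilon$.* Broadcast a point $x\in\mathbb B^n$ drawn by Proposition 8 from $F_D$, with $m=nT$ and $\delta=2h/n$. By (4), the error is at most $4Th/\epsilon$.

In the remaining cases the server broadcasts $q$, and user $i$ chooses $\Pi_{\mathcal C_i}(x_i(q))$. By (4) and (5), the error is at most $2\mu+\mathbb E\|\nabla\Phi_D(q)\|^2$.

*The term $(Th/n\epsilon)^{1/2}$.* Use (Q), and draw $q$ by Proposition 8 from $\Phi_D$. Smoothness gives $\|\nabla\Phi_D\|^2\le(4/\mu)(\Phi_D-\min\Phi_D)$, so the error is at most $2\mu+16Th/(n\epsilon\mu)$. Take $\mu=(Th/n\epsilon)^{1/2}$.

*The term $T(h/n\epsilon)^{2/3}$.* Proposition 10 with row 1 gives error at most $2\mu+CT^3h^2/(n\epsilon\mu)^2$. Take $\mu=T(h/n\epsilon)^{2/3}$.

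*The term $T\sqrt h/(n\epsilon)$.* Proposition 10 with row 2 gives error at most $2\mu+CT^2h/(n^2\epsilon^2\mu)$. Take $\mu=T\sqrt h/(n\epsilon)$.

*The term $(T/n\epsilon)^2$.* If $h\le(T/n\epsilon)^2$, the previous term is no larger. Otherwise use row 3 with $\mu=(T/n\epsilon)^2$. Then $\kappa=h/\mu\ge1$, and the error is at most $C\Lambda^2\mu$. ∎

## VI. The lower bound

### A. Overview

We hide random vectors in the database, each shared by a group of users. A vector enters a user's set through a clipped function, so changing it moves the set by only $O(\mu/s)$, where $s$ bounds the number of vectors per user. It moves the user's preferred allocation by about $1/\sqrt s$, after a fixed rescaling.

A good mechanism must keep most users near their preferred allocations while balancing the total. The users outside a group must then compensate for that group's vector, and so they reveal it. The difficulty is that a mechanism may instruct a group to disregard its vector. We arrange the groups according to a Hadamard matrix to show that it cannot do so for most vectors.

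Put $d=T-1$ and $k=d/\epsilon\ge1$. Let $\Theta$ be a $d\times s$ matrix, $s\le d$, with independent entries uniform on $[-d^{-1/2},d^{-1/2}]$. By [21, Theorem 4.4.5], for every $t>0$ we have $\sqrt d\,\|\Theta\|\le C(\sqrt d+\sqrt s+t)$ with probability at least $1-2e^{-t^2}$. Hence $\mathbb E\|\Theta\|^4\le K$ for an absolute constant $K\ge1$.

Choose absolute constants $R\ge1$, then $A\ge1$, then $M\ge A$, so large that

$$\zeta:=\frac{K}{4R^2}+\frac{KR^2}{2A}+\frac1M\le\frac1{18432}.$$

**Proposition 11.** Let $N\ge2$ be a power of two, let $s$ be an integer with $1\le s\le\min\{d,N-1\}$, and let $\mu>0$. Suppose that

$$N\le\min\Big\{2k,\frac nM\Big\},\qquad\mu\le\frac{shk}{2AN},\qquad\mu\le\frac{N^2}{3R^2sn^2}.\tag{7}$$

Then every $\epsilon$-jointly private mechanism has error at least $\mu/36864$ for $U_0$.

The next three subsections prove this proposition.

### B. A random database

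Form $m=\lfloor n/N\rfloor$ blocks of $N$ users, so that $n/2\le mN\le n$. Take $s$ nonconstant columns of the Sylvester–Hadamard matrix of order $N$. They are orthogonal, and each has $N/2$ entries $+1$ and $N/2$ entries $-1$. Within each block, assign the rows to the users, and write $H_{ij}$ for the entry of user $i$ in column $j$.

For each block $b$, draw an independent copy $\Theta_b$ of $\Theta$, with columns $\theta_{b1},\dots,\theta_{bs}$. For user $i$ in block $b$, let $J_i=\{j:H_{ij}=1\}$. For users outside all blocks, let $J_i=\emptyset$. With $\chi(y)=\max\{-A,\min\{y,A\}\}$, define for $\xi\in\mathbb R^d$

$$v_i=\frac1{\sqrt s}\sum_{j\in J_i}\theta_{bj},\qquad f_i(\xi)=\frac12\|\xi\|^2-\frac1s\sum_{j\in J_i}\chi\big(\sqrt s\,\langle\xi,\theta_{bj}\rangle\big),$$

$$\mathcal C_i=\operatorname{conv}\Big\{\Big(\frac{\xi}{2R},\ \mu f_i(\xi)\Big):\ \|\xi\|\le R\Big\}.$$

By (7), $\mu\le1/(3R^2M^2)$. Therefore $\mu|f_i|\le\mu(R^2/2+A)\le1/2$ on the ball of radius $R$, and $\mathcal C_i\subset\mathbb B$.

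### C. What accuracy implies

Fix an $\epsilon$-jointly private mechanism, and write its output on this database as $r_i=(\xi_i/(2R),z_i)$. Put $g_i=\xi_i-v_i$ and

$$X=\mathbb E\|\bar\xi\|^2,\qquad G=\frac1n\sum_i\mathbb E\|g_i\|^2,\qquad\mathcal E=\mathbb E[U_0(\bar r)-U^*(D)].$$

Expectations are over both the database and the mechanism. Thus $X$ measures the imbalance of the total, and $G$ the distance from the preferred allocations.

**Lemma 12.** We have $\displaystyle\frac{2\mathcal E}{\mu}\ge\frac{X}{12R^2\mu}+\frac G2-\zeta$.

*Proof.* See Appendix C. ∎

### D. What privacy implies

**Lemma 13.** We have $\displaystyle\frac{X}{12R^2\mu}+\frac G2\ge\frac1{9216}$.

*Proof.* Fix a block $b$ and a column $j$. Let $P$ and $P^-$ be the users of the block with $H_{ij}=1$ and $H_{ij}=-1$, respectively. Only the sets of the users in $P$ depend on $\theta_{bj}$. Define

$$\hat\theta_{bj}=-\frac{2\sqrt s}{N}\Big[\sum_{i\notin P}\xi_i+\sum_{i\in P^-}g_i+\sum_{i\in P}\Big(v_i-\frac{\theta_{bj}}{\sqrt s}\Big)\Big].$$

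The last sum does not depend on $\theta_{bj}$, and neither does $v_i$ for $i\in P^-$. So $\hat\theta_{bj}$ is a function of $(r_i)_{i\notin P}$ and of the other hidden vectors.

*Step 1: the estimate is inaccurate.* Condition on the other hidden vectors. Replacing $\theta_{bj}$ by any other value changes $f_i$, for $i\in P$, by at most $2A/s$ at every point. Hence $\mathcal C_i$ moves by at most $2A\mu/s$ in Hausdorff distance.

The sets $(1-t)\mathcal C_i+t\mathcal C_i'$ join the old set to the new one in $\lceil2A\mu/(sh)\rceil$ steps of size at most $h$. By (7), the total number of steps for all users in $P$ is

$$\frac N2\Big\lceil\frac{2A\mu}{sh}\Big\rceil\le\max\Big\{\frac N2,\ \frac{2AN\mu}{sh}\Big\}\le k.$$

Every step changes a user in $P$, so joint privacy applies to $(r_i)_{i\notin P}$ at every step. The law of $\hat\theta_{bj}$ under any value of $\theta_{bj}$ is therefore at most $e^{\epsilon k}=e^d$ times its law under $\theta_{bj}=0$.

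A ball of radius $1/12$ in $\mathbb R^d$ has volume at most $(\sqrt{2\pi e/d}/12)^d$, and $\theta_{bj}$ is uniform on a cube of volume $(2/\sqrt d)^d$. Consequently

$$\mathbb P\big(\|\theta_{bj}-\hat\theta_{bj}\|\le\tfrac1{12}\big)\le\Big(\frac{e\sqrt{2\pi e}}{24}\Big)^d\le\frac12.$$

It follows that $\mathbb E\|\theta_{bj}-\hat\theta_{bj}\|^2\ge1/288$.

*Step 2: its inaccuracy is controlled by $X$ and $G$.* Substituting $\sum_{i\notin P}\xi_i=n\bar\xi-\sum_{i\in P}(v_i+g_i)$ and $|P|=N/2$ gives

$$\theta_{bj}-\hat\theta_{bj}=\frac{2\sqrt s}{N}\Big(n\bar\xi-\sum_{i\in b}H_{ij}g_i\Big).$$

Orthogonality of the columns gives

$$\sum_{j=1}^s\Big\|\sum_{i\in b}H_{ij}g_i\Big\|^2\le N\sum_{i\in b}\|g_i\|^2.$$

Average over the $ms$ pairs $(b,j)$, and use $n\le2mN$ and the last inequality of (7):

$$\frac1{288}\le\frac{8s}{N^2}\Big(n^2X+\frac{Nn}{ms}G\Big)\le\frac{8X}{3R^2\mu}+16G.$$

Dividing by $32$ proves the lemma. ∎

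Lemmas 12 and 13 give $2\mathcal E/\mu\ge1/9216-\zeta\ge1/18432$. The worst-case error is at least the average $\mathcal E$, so Proposition 11 follows.

### E. Choice of parameters

*Proof of Theorem 4.* Let $n_0=\lceil2M\rceil$ and $N_*=\min\{k,n/(2M)\}\ge1$. Put

$$\psi=\min\Big\{hk,\ \frac{N_*^2}{n^2},\ \frac{\sqrt{N_*hk}}{n},\ \Big(\frac{dh^2k^2}{n^2}\Big)^{1/3}\Big\}.$$

Since $d\ge T/2$ and $N_*\ge\min\{k,n\}/(2M)$, we have $\psi\ge c\Psi$. Indeed, the second and third entries each account for two terms of (3).

Set $t=\min\{N_*,hk/\psi\}\ge1$ and $N_t=\min\{N_*,td\}\ge t$. We claim that

$$hk/t\ge\psi\qquad\text{and}\qquad N_t\,t/n^2\ge\psi.\tag{8}$$

The first inequality is immediate. If $t=N_*$, the second reads $N_*^2/n^2\ge\psi$. If $t=hk/\psi$, then

$$\frac{N_t\,t}{n^2}=\min\Big\{\frac{N_*hk}{n^2\psi},\ \frac{dh^2k^2}{n^2\psi^2}\Big\}\ge\psi.$$

Now let $N$ be the power of two in $(N_t,2N_t]$, and let $s=\lfloor N_t/t\rfloor$. Then $1\le s\le\min\{d,N-1\}$ and $2\le N\le\min\{2k,n/M\}$. Moreover $s/N\ge1/(4t)$ and $N^2/s\ge N_t\,t$.

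By (8), the choice $\mu=\psi/\max\{8A,3R^2\}$ satisfies (7). Proposition 11 completes the proof. ∎

## VII. Suboptimality bounds: The case of EV charging

*Proof of Theorem 7.* The upper bound is Theorem 5 with $T=2$. For the lower bound, let $k=1/\epsilon$, let $M_1$ be a sufficiently large absolute constant, and assume $n\ge M_1$. Put

$$N_*=\min\{k,n/M_1\},\qquad\psi=\min\{hk,\ N_*^2/n^2,\ (hk/n)^{2/3}\}\ge c\Psi_{\rm EV}.$$

Take $N=\lfloor\min\{N_*,hk/\psi\}\rfloor\ge1$ and $\mu=\psi/4$. Then

$$\mu\le N^2/n^2\le M_1^{-2},\qquad N\lceil2\mu/h\rceil\le\max\{N,4N\mu/h\}\le k.\tag{9}$$

Form $m=\lfloor n/N\rfloor$ groups of $N$ users, and give each group $b$ an independent uniform sign $\theta_b$. Let $\theta_i=\theta_b$ for users in group $b$, and $\theta_i=0$ for the remaining users. Set $\alpha_i=-\mu\theta_i$.

*Accuracy.* A feasible schedule has the form $r_i=\frac14\big(1-y_i,\ (1+\alpha_i)(1+y_i)\big)$ with $y_i\in[-1,1]$. Let $z=\frac1{4n}\sum_i\alpha_i(1+y_i)$, so that $|z|\le\mu/2$. Then

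$$U(\bar r)=\frac1{16}+\frac z4+\frac{\bar y^2}{16}+\frac{z\bar y}{4}+\frac{z^2}{2}\ \ge\ \frac1{16}+\frac z4+\frac{\bar y^2}{32}.$$

Compare the mechanism's output with $y_i'=(\theta_i-\bar\theta)/(1+|\bar\theta|)$. This choice is feasible, has mean zero, and satisfies $|y_i'-\theta_i|\le2|\bar\theta|$. Its cost is at most $1/16+z'/4+\mu^2/8$.

For users in a group, $\theta_iy_i=1-|y_i-\theta_i|$. Let $\Gamma=\frac1n\sum\mathbb E|y_i-\theta_i|$, where the sum is over these users. Since $\mathbb E|\bar\theta|\le\sqrt{N/n}\le M_1^{-1/2}$, the expected suboptimality $\mathcal E$ satisfies

$$\mathcal E\ge\frac\mu{16}\big(\Gamma-2M_1^{-1/2}\big)+\frac{\mathbb E\bar y^2}{32}-\frac{\mu^2}8.\tag{10}$$

*Privacy.* The quantity $\hat\theta_b=-\frac1N\sum_{i\notin b}y_i$ depends only on schedules outside group $b$. By (9), flipping $\theta_b$ takes at most $k$ adjacency steps, and so changes the law of $\hat\theta_b$ by a factor of at most $e$. Since $|1-u|+|1+u|\ge2$ for all $u$, we obtain $\mathbb E|\theta_b-\hat\theta_b|\ge1/e>1/3$.

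On the other hand,

$$\theta_b-\hat\theta_b=\frac1N\sum_{i\in b}(\theta_b-y_i)+\frac{n\bar y}{N}.$$

Averaging over $b$ yields $1/3\le2\Gamma+(n/N)\,\mathbb E|\bar y|$. Hence either $\Gamma\ge1/12$, or $\mathbb E\bar y^2\ge N^2/(36n^2)\ge\mu/36$. In both cases (10) gives

$$\frac{\mathcal E}{\mu}\ge\frac1{1152}-\frac1{8\sqrt{M_1}}-\frac1{8M_1^2}.$$

This is at least $1/2000$ for large $M_1$. ∎

## VIII. Conclusions

We have determined the worst-case cost of hiding a Hausdorff perturbation of one user's constraint set, for $T\ge2$, $\epsilon\le1$ and $n\ge n_0$. The bounds match up to absolute constants for $h\le(T/n\epsilon)^2$, and up to the factor $\Lambda^2$ for larger $h$. In the latter range, a small privacy radius saves essentially nothing over arbitrary replacement, in the worst case over convex sets.

The lower bounds use perturbations that tilt or bend the sets. They do not apply to the narrower adjacency relation of [1, Definition 5], in which only rate limits and energy demands change.

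Two questions remain. One is whether the factor $\Lambda^2$ is necessary. The other is whether the same rates can be achieved efficiently by a server that sees only aggregate responses, as in [1]. Our server has access to the sets themselves, and the density (6) need not be log-concave.

## Appendix A. Proof of Lemma 9

*Regularity.* The function $U_\mu$ is $\mu$-strongly convex with a 2-Lipschitz gradient. By conjugate duality, $V$ is $\frac12$-strongly convex with a $(1/\mu)$-Lipschitz gradient. Moreover $\nabla V(q)=-y$, where $y$ solves $\nabla U_\mu(y)=-q$.

Each $\varphi_i$ is convex. Its gradient is $(1/\mu)$-Lipschitz for (Q). For (G) it is $(1/\sigma)$-Lipschitz, because $c_i^*$ is 1-Lipschitz.

*Suboptimality.* We first show that $x_i=x_i(q)$ satisfies

$$\langle q,x_i\rangle-c_i(x_i)\ge c_i^*(q)-\mu.\tag{11}$$

For (Q), $x_i$ is the maximizer, and the added quadratic is at most $\mu/2$ on $\mathbb B$. For (G), $x_i=\mathbb EZ$, where $Z=\nabla c_i^*(q+\sigma g)$ is almost surely the maximizer defining $c_i^*(q+\sigma g)$. Two applications of Jensen's inequality give

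$$\langle q,x_i\rangle-c_i(x_i)\ge\mathbb E\,c_i^*(q+\sigma g)-\sigma\,\mathbb E\langle g,Z\rangle\ge c_i^*(q)-\sigma\sqrt T,$$

which is (11).

Let $r^*$ solve (1). Since $c_i^*(q)\ge\langle q,r_i^*\rangle$, averaging (11) gives

$$\frac1n\sum_ic_i(x_i)\le\langle q,\bar x-\bar r^*\rangle+\mu.$$

Smoothness and convexity of $U_\mu$ at $y$ give

$$U_\mu(\bar x)-U_\mu(\bar r^*)\le-\langle q,\bar x-\bar r^*\rangle+\|\bar x-y\|^2.$$

Add these two inequalities. Since $\bar x-y=\nabla\Phi_D(q)$, $U\le U_\mu$ and $U_\mu(\bar r^*)\le U^*(D)+\mu/2$, we obtain (5).

*Sensitivities.* We have $\Phi_D-\Phi_{D'}=(\varphi_i-\varphi_i')/n$ for one index $i$. The bound $|c_i-c_i'|\le2h$ passes through maxima and expectations, which gives $\delta_0$.

For (Q), let $x,x'\in\mathbb B$ be the two responses. Adding the two strong convexity inequalities gives

$$\mu\|x-x'\|^2\le(c_i-c_i')(x')-(c_i-c_i')(x)\le4h.$$

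Also $\|x-x'\|\le2$. Both Hessians lie between $0$ and $I/\mu$ almost everywhere. This proves rows 2 and 3.

For (G), let $\omega=c_i^*-(c_i')^*$, so that $|\omega|\le2h$. The first and second derivatives of $\varphi_i-\varphi_i'$ along a unit vector $u$ are

$$\sigma^{-1}\,\mathbb E[\langle g,u\rangle\,\omega(q+\sigma g)]\qquad\text{and}\qquad\sigma^{-2}\,\mathbb E[(\langle g,u\rangle^2-1)\,\omega(q+\sigma g)].$$

Their absolute values are at most $2h/\sigma$ and $4h/\sigma^2$. This proves row 1. ∎

## Appendix B. Proof of Proposition 10

*Privacy.* The Hessians exist and are positive semidefinite almost everywhere. In the semidefinite order,

$$I+\nabla^2\Phi_{D'}/\lambda\ \preceq\ (1+\delta_2/\lambda)\,(I+\nabla^2\Phi_D/\lambda).$$

So the determinants in (6) differ by a factor of at most $(1+\delta_2/\lambda)^T\le e^{\epsilon/6}$. The exponential factors differ by at most $e^{\epsilon/3}$. The functions (6) are integrable by strong convexity, and their integrals differ by at most $e^{\epsilon/2}$. The normalized densities therefore differ by at most $e^\epsilon$.

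*Accuracy.* Write $\Phi=\Phi_D-\min\Phi_D$. The map $q\mapsto w=q+\nabla\Phi(q)/\lambda$ is a bi-Lipschitz bijection of $\mathbb R^T$, and its Jacobian is the determinant in (6). Regard

$$a=\beta\Phi(q)/T,\qquad b=\gamma\|\nabla\Phi(q)\|/T,\qquad S=a+b$$

as functions of $w$. By the change of variables formula, $w$ has density proportional to $e^{-TS(w)}$.

Consider the rescaled Moreau envelope

$$W(w)=\frac\beta T\min_{q'}\Big\{\Phi(q')+\frac\lambda2\|w-q'\|^2\Big\}.$$

It is convex, and its minimum is $0$. The inner minimum is attained at $q'=q$. Since $\beta T/(\lambda\gamma^2)=1/\kappa$, we have

$$W=a+\frac{b^2}{2\kappa}.$$

For $t\ge1$, this identity and $\kappa\ge1$ give

$$\{S\le t\}\subset\{W\le t^2\},\qquad\{W\le1/(2\kappa)\}\subset\{S\le2\}.$$

By convexity, $\{W\le t^2\}$ lies in the dilation of $\{W\le1/(2\kappa)\}$ by the factor $2\kappa t^2$ about the minimizer of $W$. Therefore

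$$\operatorname{vol}\{S\le t\}\le(2\kappa t^2)^T\operatorname{vol}\{S\le2\}.$$

The normalizing constant is at least $e^{-2T}\operatorname{vol}\{S\le2\}$. So for every integer $j\ge20+2\ln\kappa$,

$$\mathbb P(j\le S<j+1)\le\big(2\kappa(j+1)^2e^{2-j}\big)^T\le e^{-j/4}.$$

Summing over $j$ gives $\mathbb ES^2\le C(1+\ln\kappa)^2$. Finally, $\|\nabla\Phi(q)\|\le TS/\gamma=6T\delta_1S/\epsilon$. ∎

## Appendix C. Proof of Lemma 12

*The sets are close to paraboloids.* Let

$$Q_i(\xi)=\tfrac12\|\xi\|^2-\langle\xi,v_i\rangle=\tfrac12\|\xi-v_i\|^2-\tfrac12\|v_i\|^2.$$

We have $|y-\chi(y)|=(|y|-A)_+\le y^2/(4A)$. Hence, for user $i$ in block $b$ and $\|\xi\|\le R$,

$$|f_i(\xi)-Q_i(\xi)|\le\frac1{4A}\sum_{j\in J_i}\langle\xi,\theta_{bj}\rangle^2\le\frac{R^2\|\Theta_b\|^2}{4A}=:\omega_i.$$

For users outside all blocks, put $\omega_i=0$. Then $\mathbb E\omega_i\le KR^2/(4A)$. Since $Q_i$ is convex, the lower estimate extends to the convex hull $\mathcal C_i$, and so

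$$z_i\ge\mu\,(Q_i(\xi_i)-\omega_i).\tag{12}$$

*A balanced allocation.* Let $u_i$ be the projection of $v_i$ onto the ball of radius $R/2$, and let $\xi_i'=u_i-\bar u$. Then $\|\xi_i'\|\le R$ and $\sum_i\xi_i'=0$. The allocation $r_i'=(\xi_i'/(2R),z_i')$ with $z_i'=\mu f_i(\xi_i')$ is feasible, and

$$z_i'\le\mu\,(Q_i(\xi_i')+\omega_i).\tag{13}$$

Because $\|v_i\|\le\|\Theta_b\|$ and $\|u_i-v_i\|=(\|v_i\|-R/2)_+\le\|v_i\|^2/(2R)$, we have $\mathbb E\|u_i-v_i\|^2\le K/(4R^2)$.

The sums of the $u_i$ over different blocks are independent and symmetric. Each has second moment at most $N^2$, since $\mathbb E\|u_i\|^2\le\mathbb E\|v_i\|^2\le1$. Thus $\mathbb E\|\bar u\|^2\le mN^2/n^2\le1/M$, and

$$\tfrac12\,\mathbb E\|\xi_i'-v_i\|^2\le\frac K{4R^2}+\frac1M.$$

Combining this with (12) and (13) gives

$$\mathbb E[\bar z-\bar z']\ge\mu\,(G/2-\zeta).\tag{14}$$

*Comparison.* Let $\nu=1+\bar z'\in[1/2,3/2]$. By convexity of $z\mapsto\frac12(1+z)^2$,

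$$U_0(\bar r)-U^*(D)\ge U_0(\bar r)-U_0(\bar r')\ge\frac{\|\bar\xi\|^2}{8R^2}+\nu\,(\bar z-\bar z').$$

The left side is nonnegative, so division by $\nu$ gives

$$2\,\big(U_0(\bar r)-U^*(D)\big)\ge\frac{\|\bar\xi\|^2}{12R^2}+\bar z-\bar z'.$$

Take expectations and apply (14). ∎
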